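# Small Items Need Not Behave Like Divisible Ones: A Θ(1/n) Threshold for Introspectively Envy-Free and Efficient Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Barman and Verma [BV25] proved that indivisible mixed manna with additive valuations always admits an allocation that is introspectively envy-free up to one item (IEF1) and fractionally Pareto efficient (fPO). By cutting items into ever smaller pieces, they recovered the existence of envy-free (EF) and fPO allocations of divisible manna. We ask whether their theorem can also promise, when items are small, that every agent fares about as well as in a divisible solution. We determine, up to constant factors, how small the items must be.

Our main result is a lower bound. For every $K$ and all large $n$, we construct an instance with $n$ agents in which each chore is only an $O_K(1/n)$ fraction of any one agent's burden. Yet every IEF1 and Pareto efficient allocation charges $\Omega(n/K)$ agents at least $K$ times what they bear in any EF and fPO fractional allocation. This persists even if agents may disregard $\Omega_K(n)$ of their own chores.

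The order $1/n$ is tight. Consider mixed manna whose competitive equilibria give all agents the same negative budget, and suppose that every equilibrium price is at most an $\varepsilon$ fraction of the budget in absolute value. If $\varepsilon\le 1/(512n)$, then some IEF1 and fPO allocation matches the values of some competitive allocation within a factor $1\pm4\varepsilon$. With positive budgets, the factor $1\pm 2\varepsilon$ is attainable for every $\varepsilon<1/2$, regardless of $n$.

## 1 Introduction

For divisible items, fairness and efficiency are reconciled by markets. A competitive equilibrium from equal incomes is envy-free and Pareto efficient for goods [Var74], and Bogomolnaia et al. [BMSY17] extended this to chores and mixed manna.

For indivisible items with additive valuations, the corresponding theorems relax envy-freeness by one item. Envy-freeness up to one item (EF1) is compatible with fPO for goods [BKV18] and for chores [Mah25], though not for mixed manna [MS26]. Barman and Verma [BV25] restored compatibility through IEF1, under which each agent can end all her envy by adding one item to her own bundle or deleting one from it. For chores, IEF1 is the same as EF1. They also linked the two settings: if every divisible item is cut into $k$ equal pieces, then every limit point, as $k\to\infty$, of the resulting IEF1 and fPO allocations is EF and fPO.

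This link suggests a stronger theorem. Suppose each item is a tiny part of any one agent's bundle. Then one expects some IEF1 and fPO allocation to give everyone nearly her value in a divisible solution. The limit argument does not establish this, since it fixes the instance before letting the pieces shrink.

We show that the stronger theorem is false, already for chores. Rounding errors of individual agents can add up and move every fair and efficient allocation far from every divisible one. We also show that the theorem becomes true once items are smaller than a bundle by a factor of order $n$, the number of agents.

### 1.1 Our Results

All results concern additive valuations and equal entitlements. Call an instance *$\varepsilon$-fine* if it has a competitive equilibrium with a common nonzero budget and, in every such equilibrium, each price is at most $\varepsilon$ times the budget in absolute value.

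- **Main Result.** For every integer $K\ge2$ there is $C=O(K^5)$ such that, for all $n\ge C$, some $(C/n)$-fine instance of chores has the following property (Theorem 1). In passing from *any* EF and fPO fractional allocation to *any* IEF1 and Pareto efficient (PO) allocation, $\Omega(n/K)$ agents see their costs multiplied by at least $K$. Another $\Omega(n/K)$ agents see theirs divided by at least $K$. The conclusion survives if each agent may delete $n/C$ chores.

- For $\varepsilon$-fine mixed manna with negative budgets and $\varepsilon\le1/(512n)$, some IEF1 and fPO allocation is within a factor $1\pm4\varepsilon$ of some competitive allocation, for every agent (Theorem 2(a)). This strengthens the theorems of [BV25] and [Mah25] on such instances.

- For positive budgets, and in particular for goods, the number of agents plays no role: the factor $1\pm2\varepsilon$ is attainable for every $\varepsilon<1/2$ (Theorem 2(b)).

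- For the subdivision procedure of [BV25] applied to chores, $512n^2$ pieces per item always suffice for some IEF1 and fPO allocation to be nearly competitive. With $\Omega_K(n^2)$ pieces, all such allocations can still be off by a factor $K$ (Corollary 12).

**Significance.** Any competitive allocation of chores can be rounded to an fPO allocation while changing each budget by at most the price of one chore [BS24]. In the rounded allocation, envy disappears after deleting a chore from one's own bundle *and* adding a chore to the envied bundle. Theorem 1 shows that the second operation cannot be replaced even by linearly many deletions. Thus, asking agents to alter only their own bundles can change their costs by an unbounded factor.

### 1.2 Our Techniques

**Amplifying a Rounding Error.** Our instance has routine work and skilled work. Agents differ in their cost for the latter, and these costs lie on a fine grid. The grid is chosen so that, over a long range of $s$, giving the skilled work to the first $s$ agents is almost fair, but always slightly favors them. This pins every divisible solution to the low end of the range.

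We then add specialists who can efficiently perform only chores of one size. To avoid being envied, they must round their loads up. We use two slightly different sizes, so at least one group rounds up appreciably, whatever the prevailing load. The remaining routine workers are relieved just enough to reverse the bias, and every indivisible solution moves to the high end.

**Thresholds That Move with the Weights.** For the upper bound we use the Knaster–Kuratowski–Mazurkiewicz (KKM) framework of [IM25, BHSS25, Mah25] and the tree augmentation of [BV25]. The proofs in [Mah25, BV25] nearly equalize the prices of bundles. We instead nearly equalize the agents' *values*, measured relative to a particular competitive allocation. This gives proximity, but by itself it does not control envy. We therefore add a small correction that depends on the whole weight vector, and use a flow bound across cuts to show that the correction covers the envy.

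### 1.3 Additional Related Work

**Rounding Equilibria.** The closest positive results are the rounding theorems of Barman and Krishnamurthy [BK19] for goods and of Brânzei and Sandomirskiy [BS24] for chores. Both need two item operations to remove envy. On the negative side, lotteries over EF1 and fPO allocations cannot always be proportional in expectation [FSV20]. That example has two agents and two goods, so its items are large.

**Instability for Chores.** Bogomolnaia et al. [BMSY19] used instances with two divisible chores to show that no envy-free and efficient rule is continuous. Our two kinds of work follow their model. In our result the valuations stay fixed, and the whole solution set moves because of indivisibility alone. The idea that finely spaced preferences leave little slack in envy constraints goes back to work on large economies, such as [Zho92].

**Complexity.** Shah [Sha26] proved that computing an EF1 and fPO allocation of chores is PPAD-complete. His reduction also uses agents on a fine grid of thresholds. Hardness does not decide whether a fair allocation *exists* near a divisible one, which is the question studied here.

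## 2 Preliminaries

**Instances and Allocations.** An instance has agents $[n]$, items $[m]$, and additive valuations $v_i$ with arbitrary real item values. An allocation $\mathcal A=(A_1,\dots,A_n)$ partitions the items. A fractional allocation $\mathcal X$ gives agent $i$ a fraction $X_{i,t}\ge0$ of item $t$, with $\sum_iX_{i,t}=1$. In an *instance of chores*, all values are strictly negative, and we write $c_i=-v_i$ for the costs.

**Fairness.** A fractional allocation is EF if $v_i(X_i)\ge v_i(X_j)$ for all $i,j$. The next definition is that of [BV25] when $r=1$.

**Definition 1 (IEF$r$).** An allocation $\mathcal A$ is *introspectively envy-free up to $r$ items* if every agent $i$ has a set $S_i$ of at most $r$ items with $v_i(A_i\triangle S_i)\ge\max_jv_i(A_j)$.

For chores, one may assume $S_i\subseteq A_i$.

**Efficiency.** An allocation is PO if no allocation Pareto dominates it. A possibly fractional allocation is fPO if no fractional allocation does. For $y\in\mathbb R^n$, let
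$$p_t(y)=\max_i e^{y_i}v_i(t),\qquad W(y)=\sum_tp_t(y),\qquad H=\Big\{y\in\mathbb R^n:\sum_iy_i=0\Big\}.$$
We call $p_t(y)$ the price of $t$. A possibly fractional allocation is *$y$-optimal* if each item is held only by agents attaining its price. Such an allocation maximizes a positively weighted sum of values, with optimum $W(y)$, and hence is fPO.

**Competitive Allocations.** For $\sigma\in\{-1,1\}$, a fractional allocation $\mathcal X$ is *competitive with budget $\sigma$* if, for some $y$, it is $y$-optimal and $e^{y_i}v_i(X_i)=\sigma$ for all $i$. It is then EF, since $e^{y_i}v_i(X_j)\le e^{y_j}v_j(X_j)=\sigma$.

An instance is *negative* or *positive* if it has a competitive allocation with budget $-1$ or $1$, respectively. By efficiency, it cannot be both. Instances of chores are negative (see Lemma 9). Instances of goods in which every agent likes some item are positive [EG59]. We do not treat the remaining cases of [BMSY17], in which some budgets are zero.

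**Definition 2.** A negative or positive instance is *$\varepsilon$-fine* if every competitive allocation $\mathcal X$ satisfies $|v_i(t)|\le\varepsilon|v_i(X_i)|$ whenever $X_{i,t}>0$. Equivalently, all its equilibrium prices lie in $[-\varepsilon,\varepsilon]$.

## 3 The Threshold for Proximity

The following theorem is our main result.

**Theorem 1.** *Let $K\ge2$ be an integer and $C=10^{18}K^5$. For every $n\ge C$ there is an instance of chores with $n$ agents, and sets $U,D$ of at least $n/(10K)$ agents each, such that the following hold for every EF and fPO fractional allocation $\mathcal X$.*

1. *For all agents $i$ and chores $t$, we have $c_i(t)\le\frac Cn\,c_i(X_i)$. In particular, the instance is $(C/n)$-fine.*
2. *Every allocation $\mathcal A$ that is PO and IEF$r$, with $r\le n/C$, satisfies*
$$c_i(A_i)\ge K\,c_i(X_i)\ \text{ for all } i\in U,\qquad c_i(A_i)\le c_i(X_i)/K\ \text{ for all } i\in D.$$

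Allocations of both kinds exist, by [BMSY17] and [Mah25]. We have not optimized the constants. The next theorem shows that the order $1/n$ cannot be lowered.

**Theorem 2.** *Consider an $\varepsilon$-fine instance of mixed manna.*

*(a) If the instance is negative and $\varepsilon\le\frac1{512n}$, then there are a competitive allocation $\mathcal X^*$ and an IEF1 and fPO allocation $\mathcal A$ with $|v_i(A_i)-v_i(X_i^*)|\le4\varepsilon|v_i(X_i^*)|$ for all $i$.*

*(b) If the instance is positive and $\varepsilon<\frac12$, then the same holds with $2\varepsilon$ in place of $4\varepsilon$.*

**Proof Structure.** Section 4 proves Theorem 1 by locating all divisible solutions (Lemma 4) and all indivisible ones (Lemma 7). Section 5 proves a KKM lemma with adjustable thresholds, and Section 6 uses it to prove Theorem 2. Section 7 applies both theorems to subdivided instances.

## 4 Main Result: The Lower Bound

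### 4.1 Constructing the Instance

Set
$$g=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad P=\Big\lfloor\frac g{10^{11}K^2}\Big\rfloor,\qquad q=10^4KP,\qquad B=10^5K,$$
$$N=gP,\qquad\delta=\frac1{12P},\qquad T=(3+\delta)N,\qquad\gamma=1+\frac1n.$$
Since $n\ge C$, we have
$$4Kg\le n\le5Kg,\qquad P\ge\frac n{10^{12}K^3}\ge30K,\qquad 2q+2\le4q\le\frac g2,\qquad3gP\le T\le3.1\,gP.\tag{1}$$

Write $\rho(x)=x/(n-x)$, and let $\langle j\rangle=\min\{\max\{j,g\},\,n-g\}$. Define
$$a_j=T\,\rho(\langle j\rangle-3).$$
This sequence equals $a_{\min}=a_g$ for $j\le g$, equals $a_{\max}=a_{n-g}$ for $j\ge n-g$, and increases strictly in between. By (1),
$$a_{\min}\ge1,\qquad a_{\max}\ge2Pn,\qquad T+a_{\max}=\frac{Tn}{g+3}\le4Pn.\tag{2}$$

Choose a multiple $M$ of $N$ so large that $\zeta:=a_{\max}/M\le1/(10Pn^2)$. Note that $P/M\le\zeta$. Then choose $\xi>0$ such that $1/\xi$ and $\delta/\xi$ are integers and $M\xi<a_{j+1}-a_j$ for all $g\le j<n-g$.

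**Chores.** There are three types of *routine* chores, of total size $T$, and one type of *skilled* chores, of total size $1$.

| | Type 0 | Type 1 | Type 2 | Skilled |
|---|---|---|---|---|
| Number of chores | $N/\xi$ | $N$ | $N$ | $M$ |
| Size of each | $\xi$ | $1$ | $1+\delta$ | $1/M$ |

**Agents.** Agents $1,\dots,n-2q-2$ are *ordinary*. For each of the types 1 and 2, there are also $q$ *specialists* and one *link*. Their costs per unit of size are as follows.

| | Type 0 | Type 1 | Type 2 | Skilled |
|---|---|---|---|---|
| Ordinary agent $j$ | $1$ | $1$ | $1$ | $a_j$ |
| Link of type 1 | $\gamma$ | $1$ | $\gamma$ | $\gamma a_{\max}$ |
| Link of type 2 | $\gamma$ | $\gamma$ | $1$ | $\gamma a_{\max}$ |
| Specialist of type 1 | $B$ | $1$ | $B$ | $Ba_{\max}$ |
| Specialist of type 2 | $B$ | $B$ | $1$ | $Ba_{\max}$ |

The links keep the specialists from being overloaded in a divisible solution.

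Let $D=\{1,\dots,g\}$ and $U=\{n-g,\dots,n-2q-2\}$. Each set has between $g/2\ge n/(10K)$ and $g$ members. The agents in $U$ share one cost function $\bar c$, which we call the *reference cost*. Every chore has reference cost at most $1+\delta$, and $c_j\le\bar c$ for every ordinary agent $j$.

In a given allocation, the *load* $\ell_i$ is the total size of agent $i$'s routine work, and her *share* $h_i$ is the total size of her skilled work.

**Lemma 3.** *In every EF fractional allocation and every IEF$P$ allocation:*

*(a) some bundle has reference cost at most $4P$;*

*(b) links and specialists have total load at most $N/2$, and for each routine type some ordinary agent holds at least $3$ units of it;*

*(c) each link has share at most $3/n$.*

*Proof.* The total reference cost is $T+a_{\max}$, so (a) follows from (2).

The bundle from (a) costs every agent at most $4BP$. Deleting $P$ chores reduces a load by at most $2P$, so every load is at most $5BP$. Hence, links and specialists have total load at most
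$$4q\cdot5BP=2\cdot10^{10}K^2P^2\le N/2.$$
The ordinary agents therefore hold at least $N/2$ units of each routine type, and $N/(2n)\ge P/(10K)\ge3$. This gives (b).

Comparing a link $i$ with the bundle from (a) gives $\gamma a_{\max}(h_i-P/M)\le4\gamma P$. By (2), $h_i\le2/n+\zeta\le3/n$. ∎

### 4.2 Divisible Solutions

We first show that every divisible solution confines the skilled work to $D$.

**Lemma 4.** *Every EF and fPO fractional allocation $\mathcal X$ satisfies $c_i(X_i)\ge a_{\min}/g\ge P/(4K)$ for all agents $i$, and $c_i(X_i)\le P/K$ for all $i\in U$.*

*Proof.* If agent $i$ holds part of chore $t$ and agent $j$ holds part of chore $t'$, then
$$c_i(t)\,c_j(t')\le c_i(t')\,c_j(t),$$
since otherwise they could exchange small amounts to mutual advantage. This has two consequences.

- Links and specialists hold only chores of their own type. Indeed, by Lemma 3(b), some ordinary agent holds that type. She has the same cost for it and a strictly lower cost for every other type.
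- If $i,j$ are ordinary, $\ell_i>0$, and $h_j>0$, then $a_j\le a_i$.

Let $i_0$ be the first ordinary agent with positive load, and put $s=\langle i_0\rangle$. Suppose, towards a contradiction, that $s>g$. Agents $1,\dots,s-1$ hold no routine work, and one of them, say $j$, has $h_j\le1/(s-1)$.

We claim that some bundle has reference cost at most $L:=a_{s+1}/(s-1)$. If $s=n-g$, then $X_j$ is such a bundle. Otherwise, $s=i_0$ and $a_{s+1}>a_s$, so the ordinary agent $s+1$ holds no skilled work. As she does not envy $j$, her own bundle has reference cost at most $L$.

By envy-freeness, all ordinary agents and links have load at most $\gamma L$. The same holds for each specialist, because she does not envy the link of her type. At most $n-s+1$ agents hold routine work, so
$$T\le(n-s+1)\gamma L=\frac{\gamma\,a_{s+1}}{\rho(s-1)}\le\gamma T\,\frac{\rho(s-2)}{\rho(s-1)}\le\gamma T\,\frac{s-2}{s-1}<T.$$
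This contradiction shows that $i_0\le g$. Hence, all skilled work is held by $D$.

The agents in $D$ are identical, so their costs are equal, and each is at least $a_{\min}/g$. For any agent $i$,
$$c_i(X_i)\ge c_1(X_i)\ge c_1(X_1)\ge\frac{a_{\min}}g=\frac{T(g-3)}{g(n-g+3)}\ge\frac T{2n}\ge\frac P{4K}.$$
Finally, the $n-g$ agents outside $D$ hold only routine work. One of them has load at most $T/(n-g)\le3.1P/(4K-1)\le P/K$, and no agent in $U$ envies her. ∎

### 4.3 Indivisible Solutions

Throughout this subsection, $\mathcal A$ is PO and IEF$P$. The next lemma shows that integral exchanges enforce nearly the same structure as fractional ones.

**Lemma 5.** *(a) The chores that a specialist holds outside her own type have total reference cost at most $4/B$.*

*(b) If $i,j$ are ordinary, $a_i<a_j$, and $h_j>0$, then $\ell_i\le\zeta$.*

*Proof.* (a) Suppose otherwise, and take a minimal set $F$ of these chores with $\bar c(F)>4/B$. Then $\bar c(F)\le4/B+1+\delta\le2$. By Lemma 3(b), some ordinary agent holds two chores of the specialist's type. Exchange them for $F$. The ordinary agent is no worse off. The specialist sheds cost $B\bar c(F)>4$ and takes on at most $2(1+\delta)<4$. This contradicts PO.

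(b) Suppose $\ell_i>\zeta$, and recall that $\zeta\ge a_j/M$. We first arrange that $i$ holds at least $a_j/M$ units of type 0. If she does not already, then she holds a chore of type 1 or 2. Swap it for type-0 chores of the same total size with an ordinary agent who holds at least $3$ units of type 0. No agent's cost changes, so the new allocation is PO, and $j$ still holds a skilled chore.

By the choice of $\xi$, some multiple of $\xi$ lies strictly between $a_i/M$ and $a_j/M$. Let $i$ give $j$ that amount of type 0 in return for one skilled chore. Both gain strictly, contradicting PO. ∎

The following lemma is the core of the lower bound.

**Lemma 6.** *Some agent in $U$ holds a skilled chore.*

*Proof.* By Lemma 5(a) and (2), the specialists have total share at most $8q/(Ba_{\max})\le1/n$. With Lemma 3(c), this leaves a total share of at least $1-7/n$ to the ordinary agents. Let $j_0$ be the last ordinary agent with positive share, and put $s=\langle j_0\rangle$. Suppose, towards a contradiction, that $s<n-g$. Then $\sum_{i\le s}h_i\ge1-7/n$.

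*Step 1: An agent who finds every bundle costly.* If $s=g$, let $w$ be an agent of $D$ with the largest share. If $s>g$, let $w=s-1$. In the latter case, $\ell_w\le\zeta$ by Lemma 5(b). Fairness for each agent $i\le s$ then gives $a_i(h_i-P/M)\le a_ih_w+\zeta$, and so $h_i\le h_w+2\zeta$. In both cases,
$$h_w-\frac PM\ \ge\ \frac{1-7/n}{s}-3\zeta\ \ge\ \frac1{s+8}.$$
The last inequality uses $(1-7/n)(s+8)\ge s+1$ and $3\zeta\le1/n^2\le 1/(s(s+8))$.

Put $\mu=a_w/(s+8)$. After deleting any $P$ chores, agent $w$ still bears cost at least $\mu$. Hence,
$$c_w(A_j)\ge\mu\quad\text{for every agent }j.\tag{3}$$
We have $a_w\ge T\rho(s-4)$, which gives $\mu\ge T/(2n)\ge3P/(10K)$. Also, $\mu\le4P$ by (3) and Lemma 3(a).

*Step 2: One group of specialists rounds up.* Put $\mu'=\mu-4/B>0$. By (3) and Lemma 5(a), every specialist holds at least $\mu'$ units of her own type. We claim that, for one of the two types, every specialist of that type holds at least $(1+\delta)\mu'$ units of it.

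Otherwise, there are integers $k_1,k_2$ such that both $k_1$ and $(1+\delta)k_2$ lie in $[\mu',(1+\delta)\mu')$. If $k_1\le k_2$, then $(1+\delta)k_2\ge(1+\delta)\mu'$, which is impossible. So $k_1\ge k_2+1$. Since $k_2<\mu'\le4P$, we have $k_2(2\delta+\delta^2)\le1$. Thus, $k_1\ge(1+\delta)^2k_2\ge(1+\delta)\mu'$, which is also impossible. This proves the claim.

Consequently, there are $q$ bundles that each cost $w$ at least
$$(1+\delta)\mu'\ \ge\ \mu+\delta\mu-\frac5B\ \ge\ \mu+\frac1{40K}-\frac5B\ \ge\ \mu+\frac1{50K}.$$

*Step 3: There is not enough work to fill the bundles.* Summing $w$'s costs over all bundles gives
$$T+a_w\ \ge\ n\mu+\frac q{50K}\ =\ \frac{n\,a_w}{s+8}+200P.$$
Since $g\le s<n-g$, this implies
$$T-200P\ \ge\ \frac{a_w}{\rho(s+8)}\ \ge\ T\cdot\frac{s-4}{s+8}\cdot\frac{n-s-8}{n-s+4}\ \ge\ T\Big(1-\frac{12}g\Big)^2\ \ge\ T-75P,$$
a contradiction. ∎

**Lemma 7.** *We have $c_i(A_i)\ge P$ for all $i\in U$, and $c_i(A_i)\le2a_{\min}/n$ for all $i\in D$.*

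*Proof.* By Lemmas 6 and 5(b), each of the agents $1,\dots,n-g-1$ has load at most $\zeta$. By Lemma 3(b), the total load of $U$ is therefore at least $T-N/2-n\zeta\ge2.4\,gP$. Some member of $U$ thus has load at least $2.4P$. After deleting any $P$ chores, she still bears cost at least $2.4P-(1+\delta)P\ge P$. By fairness, every bundle has reference cost at least $P$, which proves the first claim.

Now let $i\in D$. Some agent $j\le n-g-1$ has $h_j\le1/(n-g-1)$, and her load is at most $\zeta$. Every chore in $A_i$ costs $i$ at most $\zeta$. Hence,
$$c_i(A_i)\le c_i(A_j)+P\zeta\le\frac{a_{\min}}{n-g-1}+(P+1)\zeta\le\frac{2a_{\min}}n.\qquad∎$$

### 4.4 Proof of Theorem 1

Every chore costs every agent at most $2B$. By Lemma 4 and (1),
$$\frac{c_i(t)}{c_i(X_i)}\le\frac{8KB}P\le\frac Cn,$$
which is part 1.

For part 2, note that $r\le n/C\le P$, so $\mathcal A$ is IEF$P$. For $i\in U$, Lemmas 4 and 7 give $c_i(A_i)\ge P\ge Kc_i(X_i)$. For $i\in D$, they give $c_i(A_i)\le2a_{\min}/n\le a_{\min}/(Kg)\le c_i(X_i)/K$. ∎

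## 5 Applying the KKM Theorem with Moving Thresholds

We now turn to mixed manna and Theorem 2. We use the KKM Theorem [KKM29] in the following form. Let $C_1,\dots,C_n$ be closed subsets of an $(n-1)$-simplex. If every point lies in some $C_i$ for which its $i$th barycentric coordinate is positive, then the sets have a common point.

The next lemma adapts the KKM and tree-augmentation argument of [BV25] to thresholds that depend on the weights.

**Lemma 8.** *Let $b_1,\dots,b_n:H\to[-1,0]$ be continuous. Suppose that each agent $i$ either values some item positively or has $b_i\le-\frac14$ everywhere. Then there are $y\in H$, a $y$-optimal allocation $\mathcal A$, a number $\tau$, and sets $S_i$ of at most one item such that, for all $i$,*
$$v_i(A_i)\le\theta_i\le v_i(A_i\triangle S_i),\qquad\text{where }\ \theta_i=\begin{cases}b_i(y)+\tau&\text{if }\tau\le0,\\ b_i(y)+e^{-y_i}\tau&\text{if }\tau>0.\end{cases}$$

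*Proof.* Choose $\nu\in(0,\frac14)$ strictly below all positive item values, and choose $V>\max_i\sum_t|v_i(t)|$. Fix $R>0$ with $e^{-R}(2V+1)<\nu$. The set
$$Y=\{y\in H:y_i\ge-R\text{ for all }i\}$$
is a simplex with barycentric coordinates $(y_i+R)/(nR)$.

*Non-degeneracy.* Call an item *contested* at $y$ if its price is nonzero and is attained by at least two agents. The *price graph* joins each contested item to those agents. A cycle $i_1,t_1,\dots,i_k,t_k$ in this graph forces the identity $\prod_jv_{i_j}(t_j)=\prod_jv_{i_{j+1}}(t_j)$ among nonzero values, where $i_{k+1}=i_1$.

Arbitrarily small perturbations of the nonzero values destroy all these identities, while preserving signs and the choices of $\nu,V,R$. It suffices to prove the lemma, with $y\in Y$, for such perturbed instances. Indeed, as the perturbation vanishes, $y$ and $\tau$ remain bounded. Along a subsequence they converge while $\mathcal A$ and the $S_i$ stay fixed, and the conclusions pass to the limit. We may thus assume that every price graph is a forest.

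*Covering.* Define the *level* of agent $i$ in an allocation $\mathcal A$ to be $v_i(A_i)-b_i(y)$ if this number is nonpositive, and $e^{y_i}$ times this number otherwise. Let $C_i$ consist of the points $y\in Y$ at which agent $i$ has the highest level in some $y$-optimal allocation. This set is closed, being a finite union of sets defined by weak inequalities between continuous functions.

The covering condition is immediate in the interior of $Y$. Suppose that some coordinate of $y$ equals $-R$, and let $\mathcal A$ be $y$-optimal. Comparing with an agent whose coordinate is $-R$ shows that the negative prices sum to at least $-e^{-R}V$. Take an agent $h$ with $y_h\ge0$.

- If $b_h\le-\frac14$, then $e^{y_h}(v_h(A_h)-b_h(y))\ge\nu-e^{-R}V$.
- Otherwise, $h$ values some item positively. That item has price at least $\nu$, so its holder $j$ satisfies $e^{y_j}(v_j(A_j)-b_j(y))\ge\nu-e^{-R}V$.

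In either case, the highest level is at least $\nu-e^{-R}V>e^{-R}(V+1)$. Every agent with $y_i=-R$ has level at most $e^{-R}(V+1)$. The highest level is therefore attained by an agent with $y_i>-R$, as required.

By the KKM Theorem, there is $y\in\bigcap_iC_i$. Let $\tau$ be the minimum, over $y$-optimal allocations, of the highest level. Levels increase strictly with values, and agent $i$ has level $\tau$ exactly at value $\theta_i$. Hence, some $y$-optimal allocation $\mathcal A$ satisfies $v_i(A_i)\le\theta_i$ for all $i$. Moreover, since $y\in C_i$, each agent $i$ gets value at least $\theta_i$ in some $y$-optimal allocation.

*Tree augmentation.* Root each tree of the price graph at an agent, and process the agents from the roots downwards, starting from $\mathcal A$. Call an item adjacent to agent $i$ *useful* if toggling it raises her value. Toggling all her useful items gives her at least her value in any $y$-optimal allocation, and thus at least $\theta_i$.

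Suppose that $i$ cannot reach $\theta_i$ with at most one toggle. Then she has at least two useful items, so one of them, $t$, is her child. If $t$ has positive price, move it to her from its current holder. If it has negative price, move it from her to a child of $t$. The allocation remains $y$-optimal. Agent $i$'s value rises but stays below $\theta_i$. The only other agent affected is an unprocessed child of $t$, whose value falls.

Each move uses up one useful item, so eventually $i$ can reach $\theta_i$ with at most one toggle. Her bundle never changes afterwards, and all the bounds $v_j(A_j)\le\theta_j$ are maintained. The final allocation satisfies the lemma. ∎

## 6 IEF1 and fPO Near a Competitive Allocation

### 6.1 Normalizing the Instance

Multiplying an agent's valuation by a positive constant affects none of our notions. In a positive instance, we take any competitive allocation $\mathcal X^*$ and rescale so that it is $0$-optimal and gives everyone value $1$.

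In a negative instance, our proof needs a particular equilibrium. The next lemma selects it. It is a dual form of the selection in [BMSY17] that maximizes the product of costs on the efficient frontier; see also [CKMN24].

**Lemma 9.** *Suppose that $W$ takes a negative value, as it does in negative instances and in instances of chores. After rescaling, there is a $0$-optimal fractional allocation $\mathcal X^*$ with $v_i(X_i^*)=-1$ for all $i$, and*
$$W(y)\ge W(0)=-n\qquad\text{for all }y\in H.\tag{4}$$

*Proof.* Adding a constant to all coordinates of $y$ multiplies $W$ by a positive number, so $W$ is negative somewhere on $H$. Also,
$$W(y)\ge-e^{\min_iy_i}\sum_{i,t}|v_i(t)|,$$
and the right side tends to zero as $y$ tends to infinity in $H$. Thus, $W$ attains a negative minimum on $H$. Rescale so that this minimum equals $-n$ and is attained at $0$. This gives (4).

For positive weights $w$, inequality (4) and the AM–GM inequality yield
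$$\max_{\mathcal X}\sum_iw_iv_i(X_i)\ \ge\ -n\Big(\prod_iw_i\Big)^{1/n}\ \ge\ -\sum_iw_i.$$
By continuity, this holds for nonnegative weights too. The minimax theorem provides $\mathcal X^*$ with $v_i(X_i^*)\ge-1$ for all $i$. Since $W(0)=-n$, equality holds throughout and $\mathcal X^*$ is $0$-optimal. ∎

In both cases, $\mathcal X^*$ is competitive and gives everyone the same value $\sigma\in\{-1,1\}$. Its prices $p_t=\max_iv_i(t)$ lie in $[-\varepsilon,\varepsilon]$.

Put $\beta=2\varepsilon$, and truncate the values by setting $v_i'(t)=\max\{v_i(t),-\beta\}$. This changes neither the prices $p_t$ nor the values that agents receive in $\mathcal X^*$. It can only increase $W$, so (4) is preserved in the negative case.

**Lemma 10.** *Let $\mathcal A$ be $y$-optimal and IEF1 under $v'$, where $\max_iy_i-\min_iy_i<\ln2$. Then $\mathcal A$ is $y$-optimal and IEF1 under $v$, and $v_i(A_i)=v'_i(A_i)$ for all $i$.*

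*Proof.* Suppose $v_i'(t)\ne v_i(t)$, and let $k$ hold part of $t$ in $\mathcal X^*$. Then
$$e^{y_i}v_i'(t)=-2\varepsilon e^{y_i}<-\varepsilon e^{y_k}\le e^{y_k}v_k'(t),$$
so $t\notin A_i$. Thus, each agent's own items have unchanged values. Since $v\le v'$, the allocation remains $y$-optimal.

We may assume that an agent adds an item to her bundle only if it has positive value, and such values are also unchanged. Therefore, $v_i(A_i\triangle S_i)=v_i'(A_i\triangle S_i)\ge v_i'(A_j)\ge v_i(A_j)$ for all $j$. ∎

From now on we work with the truncated values and denote them by $v$, so that $|v_i(t)|\le\beta$. We will verify the condition on $y$ in each case.

### 6.2 Flow Across a Cut

Let $\mathcal A$ be $y$-optimal, and write $u_i=v_i(A_i)$. For $\alpha\in\mathbb R$, let $Q_\alpha=\{i:y_i>\alpha\}$. Let $Z_\alpha$ be the set of items with $p_t<0$ that $\mathcal X^*$ assigns entirely within $Q_\alpha$ and $\mathcal A$ assigns outside it. Put $f(\alpha)=\sum_{t\in Z_\alpha}|p_t|$.

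**Lemma 11.** *For every $\alpha$,*
$$\sum_{i\in Q_\alpha}e^{y_i}(u_i-\sigma)\ge e^\alpha f(\alpha)\qquad\text{and}\qquad\sum_{i\notin Q_\alpha}(u_i-\sigma)\le-f(\alpha).$$

*Proof.* Transform $\mathcal X^*$ into $\mathcal A$ by moving each positive fraction $X^*_{k,t}$ from agent $k$ to the agent $j$ with $t\in A_j$. Both sums start at zero. Every move satisfies
$$e^{y_j}p_t\ge e^{y_j}v_j(t)\ge e^{y_k}v_k(t)=e^{y_k}p_t.\tag{5}$$
If $p_t=0$, the move changes no value. A move inside $Q_\alpha$ weakly increases the first sum, by (5). A move inside the complement weakly decreases the second, since $v_j(t)\le p_t=v_k(t)$.

By (5), any other move either brings an item that both $j$ and $k$ value positively into $Q_\alpha$, or takes an item that both value negatively out of it. Such a move increases the first sum and decreases the second. For an item in $Z_\alpha$, the total increase is at least $e^\alpha|p_t|$ and the total decrease is at least $|p_t|$. ∎

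### 6.3 Proof of Theorem 2(a)

Here $\sigma=-1$ and $\beta\le1/(256n)$. Define
$$\kappa_y(\alpha)=\min\{|Q_\alpha|,\,n-|Q_\alpha|\},\qquad J_i(y)=\int_{-\infty}^{y_i}\kappa_y(\alpha)\,d\alpha.$$
Each $J_i$ is continuous in $y$. Bounding $\kappa_y(\alpha)$ by $|Q_\alpha|$ for $\alpha\ge0$, and by $n-|Q_\alpha|$ for $\alpha<0$, gives $0\le J_i(y)\le\|y\|_1$. Apply Lemma 8 with
$$b_i(y)=-\tfrac12+\beta\min\{8J_i(y),\,1\}.$$
We obtain $y,\mathcal A,\tau$ and thresholds with $u_i\le\theta_i\le u_i+\beta$.

*Step 1: The values are close to $-1$.* Since $\sum_iu_i\le W(0)=-n$, some agent has $u_i\le-1$. Her threshold is at most $-1+\beta<b_i(y)$, so $\tau<0$. Hence, $\theta_j=b_j(y)+\tau$ for all $j$, and any two thresholds differ by at most $\beta$.

By (4) and AM–GM, $\sum_ie^{y_i}u_i=W(y)\ge-n\ge-\sum_ie^{y_i}$. Thus, some agent has $\theta_i\ge u_i\ge-1$. It follows that, for all $i$,
$$-1-\beta\le\theta_i\le-1+2\beta\qquad\text{and}\qquad|u_i+1|\le2\beta=4\varepsilon.\tag{6}$$

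*Step 2: The weights are close to uniform.* The two inequalities $\sum_ie^{y_i}u_i\ge-n\ge\sum_iu_i$ give $\sum_i(e^{y_i}-1)u_i\ge0$. Let $E=\sum_i(e^{y_i}-1-y_i)$, a sum of nonnegative terms. As $y\in H$,
$$E=\sum_i(e^{y_i}-1)\le\sum_i(e^{y_i}-1)(u_i+1)\le2\beta\sum_i|e^{y_i}-1|\le2\beta\,(E+\|y\|_1).$$
Therefore, $E\le4\beta\|y\|_1$. On the other hand, the positive coordinates of $y$ sum to $\|y\|_1/2$, so the Cauchy–Schwarz inequality gives
$$E\ge\frac12\sum_{i:\,y_i>0}y_i^2\ge\frac{\|y\|_1^2}{8n}.$$
Hence, $\|y\|_1\le32\beta n\le\frac18$. In particular, $\max_iy_i-\min_iy_i<\ln2$, and $8J_i(y)\le1$ for all $i$. Thus,
$$\theta_i-\theta_j=8\beta\int_{y_j}^{y_i}\kappa_y(\alpha)\,d\alpha.\tag{7}$$

*Step 3: Little flows across any cut.* For $\min_iy_i\le\alpha<\max_iy_i$, Lemma 11 and (6) give $f(\alpha)\le4\beta|Q_\alpha|$ and $f(\alpha)\le2\beta(n-|Q_\alpha|)$. For other $\alpha$, we have $f(\alpha)=0$. Therefore,
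$$f(\alpha)\le4\beta\,\kappa_y(\alpha)\qquad\text{for all }\alpha.\tag{8}$$

*Step 4: The thresholds cover all envy.* We show that $v_i(A_j)\le\theta_i$ for all $i,j$.

*Case I: $y_i\le y_j$.* By $y$-optimality and $\theta_j\le-\frac12$,
$$v_i(A_j)\le e^{y_j-y_i}u_j\le e^{y_j-y_i}\theta_j\le\theta_j-\tfrac12(y_j-y_i).$$
Since $\kappa_y\le n/2$, equation (7) gives $\theta_j-\theta_i\le4\beta n(y_j-y_i)\le\frac12(y_j-y_i)$. Hence, $v_i(A_j)\le\theta_i$.

*Case II: $y_i>y_j$.* Consider an item $t\in A_j$ with $v_i(t)>v_j(t)$. Since $e^{y_j}v_j(t)\ge e^{y_i}v_i(t)$, both values are negative. As $j$ attains the price of $t$, every agent values it negatively, so $p_t<0$. Put
$$d_t=\ln\frac{v_j(t)}{v_i(t)}\in(0,\,y_i-y_j].$$
If $k$ holds part of $t$ in $\mathcal X^*$, then (5) gives
$$e^{y_j}|v_j(t)|\le e^{y_k}|p_t|\le e^{y_k}|v_i(t)|.$$
Thus, $|v_j(t)|\le2|p_t|$ and $y_k\ge y_j+d_t$. The latter shows that $t\in Z_\alpha$ for all $\alpha\in[y_j,y_j+d_t)$. The former shows that
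$$v_i(t)-v_j(t)=|v_j(t)|(1-e^{-d_t})\le2|p_t|\,d_t.$$
Summing over these items and using (8) and (7), we obtain
$$v_i(A_j)-u_j\ \le\ 2\int_{y_j}^{y_i}f(\alpha)\,d\alpha\ \le\ 8\beta\int_{y_j}^{y_i}\kappa_y(\alpha)\,d\alpha\ =\ \theta_i-\theta_j.$$
Since $u_j\le\theta_j$, again $v_i(A_j)\le\theta_i$.

Each agent reaches $\theta_i$ with at most one toggle, so $\mathcal A$ is IEF1. By Lemma 10, it is IEF1 and fPO in the untruncated instance, and (6) is the claimed proximity bound. ∎

### 6.4 Proof of Theorem 2(b)

Here $\sigma=1$, so every agent values some item positively. Apply Lemma 8 with all $b_i=0$, which amounts to the common price threshold of [BV25]. Write $y_{\max}$ and $y_{\min}$ for the extreme coordinates of $y$.

Take $\alpha$ just below $y_{\max}$ in Lemma 11. Some agent with $y_i=y_{\max}$ then has $u_i\ge1$. Hence, $\tau\ge e^{y_{\max}}$ and $\theta_j=e^{-y_j}\tau$ for all $j$. Next take $\alpha=y_{\min}$. Some agent with $y_i=y_{\min}$ has $u_i\le1$, so $\tau\le(1+\beta)e^{y_{\min}}$.

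It follows that $e^{y_{\max}-y_{\min}}\le1+\beta<2$. Also, every threshold lies in $[1,1+\beta]$, so $|u_i-1|\le\beta=2\varepsilon$. Finally,
$$e^{y_i}v_i(A_j)\le e^{y_j}u_j\le\tau=e^{y_i}\theta_i$$
for all $i,j$, so $\mathcal A$ is IEF1. Lemma 10 completes the proof. ∎

## 7 Subdividing Divisible Chores

Given an instance $\mathcal I$ of divisible chores, let $\mathcal I_k$ be the indivisible instance obtained by cutting every chore into $k$ equal pieces, as in [BV25].

**Corollary 12.** *(a) If $k\ge512n^2$, then $\mathcal I_k$ has an IEF1 and fPO allocation in which every agent's cost is within a factor $1\pm4n/k$ of her cost in one competitive allocation of $\mathcal I$.*

*(b) For $K$, $C$ and $n$ as in Theorem 1, there are $\mathcal I$ and $k\ge n^2/C$ with the following property. Some agent's cost in every IEF1 and PO allocation of $\mathcal I_k$ is at least $K$ times her cost in every EF and fPO allocation of $\mathcal I$.*

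*Proof.* Merging pieces, or splitting fractions evenly among them, converts fractional allocations of either instance into those of the other. These conversions preserve all values $v_i(X_j)$, and hence EF and fPO. They also preserve $y$-optimality, and hence competitiveness.

For (a), the instance $\mathcal I_k$ is negative by Lemma 9. Its equilibrium prices are negative and sum to $-n$, and the $k$ pieces of a chore have equal prices. Thus, it is $(n/k)$-fine, and Theorem 2(a) applies.

For (b), the number of chores of each type in Section 4.1 is a multiple of $N$. Merging identical chores in groups of $N$ exhibits that instance as $\mathcal I_N$ for a divisible instance $\mathcal I$. By (1), $N=gP\ge n^2/C$, and Theorem 1 applies. ∎

## 8 Conclusion and Future Work

For additive mixed manna with negative budgets, the IEF1 and fPO guarantee can be combined with proximity to a competitive allocation when items are smaller than a bundle by a sufficiently large multiple of $n$. Without a factor of order $n$, this fails for chores, even with PO in place of fPO, many deletions in place of one, and any EF and fPO allocation as the benchmark.

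Three questions remain. First, our construction gives a factor $\Omega((\varepsilon n)^{1/5})$ on $\varepsilon$-fine instances with $\varepsilon\le1$, and we do not know the true growth above the threshold. Second, the lower bound relies on agents changing only their own bundles, so it does not settle the analogous question for the extrospective notion XEF1 of [BV25]. Third, Theorem 2(a) is existential. It would be interesting to know whether the PPAD-hardness of [Sha26] disappears below the threshold.
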